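# Unlinkability and anonymity of stateless multi-party protocols via reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirschi, Baelde and Delaune proved that frame opacity and well-authentication imply unlinkability and anonymity for two-party protocols with unboundedly many sessions. We strengthen this theorem, for stateless protocols, in three ways. First, we extend it to any number of roles and any branching structure, over the same cryptographic theories. Second, we replace both hypotheses by one reachability condition per property. This requires that each destructor be given by one rule whose patterns avoid the symbols of the equational theory, which allows exclusive-or and Diffie–Hellman. Third, if there are moreover no equations, we prove the reachability conditions necessary, against an attacker who sees which session acts and which branch it takes. Finally, for protocols whose identity data serve only as symmetric keys on exposed messages, we show that unlinkability against this attacker is equivalent to one ordinary correspondence assertion, even with equations.

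## 1. Introduction

A protocol may authenticate its users correctly and still allow them to be tracked. Two properties guard against this. *Unlinkability* says that repeated sessions of one user look like sessions of different users. *Anonymity* says that the presence of a given user cannot be detected. In the symbolic model both are equivalences between two processes [2]. Equivalences are harder to verify than reachability properties, because each execution of one process must be matched by some execution of the other.

Hirschi, Baelde and Delaune [11] showed that this matching can be constructed once for a whole class of protocols. Their theorem derives both properties from *frame opacity*, which is itself an indistinguishability property, and *well-authentication*. They point out that the conditions are not necessary, that only two parties are covered, and that a protocol has only one honest trace [11, §7.1]. They also ask whether the verification can be reduced entirely to reachability [11, §8].

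**Our contribution.** We address these four points for stateless protocols.

- We extend the theorem of [11] to any number of roles, arbitrary branching and arbitrary families of honest scenarios, with no further restriction on the primitives.
- We give two reachability conditions, *link separation* and *link secrecy*, which imply unlinkability and anonymity respectively. Frame opacity is not needed. The theory must be *layered*: the equations are arbitrary, but each destructor has one rule, whose patterns avoid the symbols of the equations.
- For layered theories without equations, the two conditions are also necessary for the *overt* version of the protocol, in which sessions announce their progress. This covers the usual models of encryption, signatures and hashes.
- For any layered theory, if identity data serve only as symmetric keys, one correspondence assertion implies unlinkability. It is necessary for the overt version when the keyed messages are exposed to the attacker.

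**Our conditions.** Consider a reader $R$ and a tag $T$ that share a key $k$:

$$1.\ R\to T:\ n_R\qquad\qquad 2.\ T\to R:\ n_T,\ \mathsf h(\langle n_R,n_T\rangle,k).$$

Give each session $a$ its own copy $k^a$ of the key. When reader $b$ accepts the answer of tag $a$, its test succeeds because $k^a$ and $k^b$ stand for the same key. We then say that $a$ and $b$ are *linked*. Successful tests of the attacker create links in the same way, which is why no separate condition on frames is required.

Giving a fresh identity to each connected component of links changes nothing observable. Unlinkability follows if no component contains two sessions of the same role. Conversely, without equations, every execution that looks the same to an attacker who sees sessions and branches must respect all the links.

**Some related work.** Sufficient conditions for unlinkability go back to [7]. The closest extension of [11] is due to Baelde, Delaune and Moreau [5], and was adapted to allowlists in [13]. It handles databases and mutable state, but keeps two roles and frame opacity, and its conditions are only sufficient. We handle read-only databases but not mutable state, so we do not subsume [5]. The techniques of [4, 8] prove unlinkability with ProVerif. They are sound procedures rather than characterisations. In [10], a different notion, $(\alpha,\beta)$-privacy, is cast as reachability over states that hold all the possibilities the attacker considers. Our states hold one execution.

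We borrow several ideas. Reassigning identities along a fixed trace, and safe conditionals, come from [11], which also suggests using sets of symbolic honest traces. Marking terms by their origin is common in composition proofs [1]. Link secrecy is close in spirit to Blanchet's treatment of strong secrecy [6]. Our correspondence assertion resembles the implicit disjointness of Küsters and Tuengerthal [14], a sufficient condition for joint-state composition in the computational model.

**Outline.** Sections 2 and 3 fix the model. Section 4 presents the conditions and the main theorem. Sections 5 to 7 discuss verification, examples and limitations. The main proofs are in the appendix.

## 2. Modelling protocols

### 2.1. Term algebra

We use the model of [11, §2]. A countable signature is divided into constructors and destructors, and into public and private symbols. *Messages* are built from names and constructors. They are compared modulo a set $E$ of equations, which contain no names and do not identify all terms. We write $t\Downarrow u$ when $t$ *computes* the message $u$, which is unique modulo $E$.

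A *frame* maps handles to messages. A *recipe* is a term over public symbols and handles. A *test* $R_1=R_2$ holds in a frame if both recipes compute, to $E$-equal messages. Two frames with the same domain are *statically equivalent* if the same tests hold in them.

We make explicit two conventions on which the proofs of [11] also rely.

- Replacing a subterm that computes by its value affects neither the success nor the result of a computation.
- There are infinitely many *spare* public constants, absent from $E$ and from the protocol. Computation is invariant under permutations of the set of names and spare constants.

**Definition 1.** A constructor is *free* if it does not occur in $E$. The theory is *layered* if each destructor is defined by one rule $g(p_1,\dots,p_n)\to r$, where the $p_i$ are built from free constructors and variables, and $r$ is a constructor term over these variables. Rules contain no spare constants. Terms are evaluated bottom-up, with matching modulo $E$. We assume that $\mathsf{eq}(x,x)\to\mathsf{ok}$ is one of the rules.

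Thus $E$ may axiomatise exclusive-or or exponentiation, while rules describe projections, decryption and signature verification. Disequality is tested with the else-branch of an equality test.

### 2.2. A class of multi-party protocols

Processes and their semantics are those of [11, §2.2]. Channels are public. The process $!P$ runs copies of $P$ concurrently, and $¡P$ runs them one after another. A *role* is a process without free variables in the grammar

$$P,Q::=0\mid \mathsf{in}(c,x).P\mid \mathsf{out}(c,u).P\mid \mathsf{let}\ \bar x=\bar t\ \mathsf{in}\ P\ \mathsf{else}\ Q .$$

Here $u$ is a constructor term. A conditional takes its first branch exactly when all of $\bar t$ compute.

**Definition 2.** A *protocol* $\Pi$ consists of identity parameters $\bar k$ and roles $P_1,\dots,P_m$. Role $P_i$ has session parameters $\bar n_i$, free names within $\bar k\cup\bar n_i$, and a mode $\dagger_i\in\{!,¡\}$. It is *personal* if it contains an identity parameter, and *common* otherwise.

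## 3. Modelling security properties

Two processes are trace equivalent, written $\approx$, if each execution of either is matched by an execution of the other with the same inputs and outputs and a statically equivalent frame. Fix $\overline{id}\subseteq\bar k$ and distinct spare constants $\overline{\mathsf{id}_0}$. Let $C$ be the parallel composition of $\dagger_i\,\mathsf{new}\,\bar n_i.P_i$ over the common roles. With products denoting parallel composition over the personal roles, put

$$\begin{aligned}
\mathcal M_\Pi&=C\mid\ !\,\mathsf{new}\,\bar k.\textstyle\prod_i\dagger_i\,\mathsf{new}\,\bar n_i.P_i,\\
\mathcal S_\Pi&=C\mid\ !\,\mathsf{new}\,\bar k.\textstyle\prod_i\mathsf{new}\,\bar n_i.P_i,\\
\mathcal M_{\Pi,\overline{id}}&=\mathcal M_\Pi\mid \mathsf{new}\,\bar k.\textstyle\prod_i\dagger_i\,\mathsf{new}\,\bar n_i.P_i\{\overline{id}\mapsto\overline{\mathsf{id}_0}\}.
\end{aligned}$$

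**Definition 3.** $\Pi$ ensures *unlinkability* if $\mathcal M_\Pi\approx\mathcal S_\Pi$, and *anonymity* if $\mathcal M_{\Pi,\overline{id}}\approx\mathcal M_\Pi$.

For two roles these are the definitions of [11]. They let the matching execution use other sessions and other branches. An attacker often knows which connection a message belongs to and whether a check succeeded. We express this within the same definitions.

**Definition 4.** The *overt version* $\widehat\Pi$ gives each role a new session parameter $s$. After each input, after each output, and at the start of each branch, it inserts an *announcement* $\mathsf{out}(c_p,s)$. The channel $c_p$ is new and specific to that program point $p$.

## 4. Our approach

### 4.1. Runs

Fix countably many *sessions* of each role. For a session $a$, let $P^a$ be its role with each parameter $n$ or $k$ replaced by a name $n^a$ or $k^a$ belonging to $a$ alone.

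Let $V$ consist of the personal sessions and an element $\star$, which represents the disclosed identity. If $k\in\overline{id}$, then $k^\star$ is the corresponding constant of $\overline{\mathsf{id}_0}$. Otherwise it is a further name. We well-order $V$ with $\star$ first.

An *assignment* is a partition $\pi$ of $V$, whose blocks are the identities. It acts on terms by $k^a\mapsto k^b$, where $b$ is the first element of the block of $a$. It is *anonymous* if $\{\star\}$ is a block. It is *single-session* if, in addition, no block contains two sessions of the same role.

We write $\rho\le\pi$ when $\rho$ refines $\pi$. In that case $t\rho\pi=t\pi$ for all $t$. For a graph $G$ on $V$, we write $G\subseteq\pi$ when every edge lies inside a block. We call $G$ *separated* if no connected component contains two sessions of the same role.

A *trace* is a sequence of steps $\mathsf{in}(c,R)[a]$, $\mathsf{out}(c,w)[a]$, $\mathsf{then}[a]$ and $\mathsf{else}[a]$, each labelled by the acting session.

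**Definition 5.** A pair $(\mathsf{ta},\pi)$ is a *run* if:

1. the processes $P^a\pi$, in parallel, can perform $\mathsf{ta}$ from the empty frame;
2. when a session of a role with mode $¡$ makes its first step, all previously started sessions of that role have terminated. For a personal role, only sessions in the same block count.

A *counterpart* of the run is an assignment $\rho$ such that $(\mathsf{ta},\rho)$ is a run with a statically equivalent frame.

Condition 2, the *scheduling condition*, is preserved when $\pi$ is refined.

**Lemma 1.** *Up to $\tau$-steps and renaming of names, the executions of $\mathcal M_{\Pi,\overline{id}}$, $\mathcal M_\Pi$ and $\mathcal S_\Pi$ are the runs with, respectively, arbitrary, anonymous and single-session assignments.*

*Proof.* The $\tau$-steps only unfold $!$ and $¡$, split parallel compositions and draw names. Given an execution, group its acting personal sessions by the instance of $\mathsf{new}\,\bar k$ from which they descend. Put $\star$ with the disclosed instance, leave all other elements of $V$ alone in their blocks, and rename accordingly. This gives a run of the stated kind.

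Conversely, given a run, create each identity and session just before its first step. The scheduling condition makes the next copy under $¡$ available. A single-session assignment needs only one copy of each personal role per identity. ∎

### 4.2. Frame opacity and global well-authentication

**Definition 6.** $\Pi$ is *frame-opaque* if any two runs with the same trace have statically equivalent frames.

As in [11], a conditional is *safe* if its terms are built with public symbols from earlier inputs and outputs of its role. The success of any other conditional must be accounted for.

**Definition 7.** Let $h$ be a trace ending in a then-step. Its recipes may use *external* handles, which $h$ does not output. Let $\sigma$ be a graph on its personal sessions. The pair $(h,\sigma)$ is a *scenario* if, for every assignment $\pi\supseteq\sigma$ and every initial frame on the external handles, the processes $P^b\pi$ in parallel can perform $h$.

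The scenario *justifies* the last step of a run $(\mathsf{ta},\pi)$ with frame $\phi$ if $\sigma\subseteq\pi$ and:

- **(J1)** Recipes aside, the steps of each session in $h$ are a prefix of its steps in $\mathsf{ta}$, and the last step of $h$ corresponds to the last step of $\mathsf{ta}$.
- **(J2)** The external handles can be replaced by recipes that compute on $\phi$, so that corresponding input recipes of $h$ and $\mathsf{ta}$ compute equal messages on $\phi$.

External handles describe tolerated interference, such as raising two Diffie–Hellman shares to the same exponent.

**Definition 8.** $\Pi$ is *globally well-authenticating* if, in every run, one can choose a justifying scenario for each then-step of an unsafe conditional, in the prefix ending at that step, so that the union of the chosen graphs is separated.

**Proposition 1.** *A two-party protocol satisfying the hypotheses of [11, Theorem 1] is frame-opaque and globally well-authenticating.*

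*Proof.* Frame opacity in [11] makes each frame equivalent to an idealised frame. Up to renaming, that frame depends on the trace and not on the identities [11, Appendix C]. Definition 6 follows.

In [11], the *shared case* is that in which the two roles have a name in common. Two sessions of different roles are *associated* if they have the same identity (required only in the shared case), take no else-step, and communicate by faithfully forwarding each output of one to the other. Well-authentication requires that:

- (i) a session $a$ passing an unsafe conditional is associated with some $b$;
- (ii) in the shared case, neither is associated at that point with a third session, whether or not that session has started.

The definition of a protocol in [11] also requires that one copy of each role, under faithful forwarding, passes all its conditionals.

Given $a$ and $b$ as in (i), let $h$ consist of their steps, with each input recipe replaced by the forwarded handle. Let $\sigma$ be the edge $ab$ in the shared case, and empty otherwise. Under any $\pi\supseteq\sigma$, the two sessions are an injective renaming of the two roles into names and spare constants. So $(h,\sigma)$ is a scenario, and it justifies the step.

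Suppose an edge $ab$ is chosen at some step and an edge $ab'$ at a later one. Association is inherited by prefixes, so (ii) at the earlier step gives $b=b'$. The chosen edges therefore form a matching between the two roles, which is separated. ∎

### 4.3. Links

Assume now that the theory is layered, and fix an assignment $\pi$. An *atom* is a message that is a name or has a free head symbol. Every message is a context of non-free constructors filled with its *maximal atoms*. Appendix C shows that the following constructions are well defined.

*Comparison.* For messages with $u\pi=_Ev\pi$, we define a set of edges $\lambda(u,v)$. Pool the maximal atoms of $u$ and $v$, and consider all pairs $s\ne t$ of them with $s\pi=_Et\pi$.

- If $s=k^a$ and $t=k^b$, where $a,b\in V$, the pair contributes the edge $ab$.
- Otherwise $s=f(\bar s)$ and $t=f(\bar t)$, and the pair contributes $\bigcup_i\lambda(s_i,t_i)$.

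When $E=\emptyset$, this just collects the positions at which $u$ has $k^a$ and $v$ has $k^b$ with $a\neq b$.

*Marked evaluation.* If $t\pi$ computes, we evaluate $t$ itself bottom-up and collect *links*. Names and constructors are kept as they are. To apply $g(p_1,\dots,p_n)\to r$ to values $u_1,\dots,u_n$, walk down each $p_i$ together with $u_i$.

- When a pattern $f(\bar q)$ meets $u$, take the leftmost maximal atom $s$ of $u$ with $s\pi=_Eu\pi$. Collect $\lambda(u,s)$, and continue with $\bar q$ and the arguments of $s$.
- When a variable meets $u$, record $u$ for that variable.

Then collect $\lambda(v,v')$ for any two messages recorded for the same variable. The value is $r$, with each variable replaced by the first message recorded for it.

**Definition 9.** Given a run $(\mathsf{ta},\pi)$, replay $\mathsf{ta}$ on the processes $P^a$. Use marked evaluation for input recipes and then-steps, and evaluate nothing at else-steps. Let $\Phi$ be the resulting frame. The *link graph* of the run consists of the links collected in this replay, and the links of $\mathsf{eq}(R_1,R_2)\Phi$ for every test $R_1=R_2$ that holds in the frame of the run.

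**Definition 10.** $\Pi$ has *link separation* if the link graph of every run with an anonymous assignment is separated. It has *link secrecy* if $\star$ is isolated in the link graph of every run.

### 4.4. Main result

**Theorem 1.** *Let $\Pi$ be a protocol with any number of roles, and let $\overline{id}\subseteq\bar k$.*

1. *If $\Pi$ is frame-opaque and globally well-authenticating, then $\Pi$ and $\widehat\Pi$ ensure unlinkability and anonymity.*
2. *Suppose the theory is layered. If $\Pi$ has link separation, then $\Pi$ and $\widehat\Pi$ ensure unlinkability. If $\Pi$ has link secrecy, they ensure anonymity.*
3. *Suppose the theory is layered and $E=\emptyset$. Then $\widehat\Pi$ ensures unlinkability if and only if $\Pi$ has link separation, and anonymity if and only if $\Pi$ has link secrecy.*

By Proposition 1, item 1 contains the theorem of [11]. For the theories of item 3, the hypotheses of [11] therefore imply both link conditions. Section 6 shows that the link conditions are strictly weaker.

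The reachability conditions also apply to readers that search a database, as in [5]. Suppose each identity silently registers its vector $\bar k$ before its sessions start, and entries never change. Allow roles to use
$$\mathsf{lookup}\ \bar y\ \mathsf{such\ that}\ \bar x=\bar t\ \mathsf{in}\ P\ \mathsf{else}\ Q.$$
This binds $\bar y$ to any entry for which $\bar t$ computes, and runs $Q$ if there is none. Add to $V$ one vertex $v$, with no role, for each lookup of each session. In the marked replay, a successful lookup binds $\bar y$ to $\bar k^v$.

**Proposition 2.** *Items 2 and 3 of Theorem 1 remain true with such a read-only database.*

## 5. Mechanization

### 5.1. The link conditions as reachability

Let the attacker perform tests as steps of the marked replay, and keep the collected links in the state. A violation of either link condition involves finitely many edges, so it is reached in finitely many steps. Each condition thus says that one transition system never reaches a bad state. No second execution has to be found.

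When else-branches are simple, the number of identities can also be bounded, in the spirit of [9].

**Proposition 3.** *Suppose the theory is layered, $E=\emptyset$, and all modes are $!$. Suppose each else-branch stops, possibly after one output built only from public constructors. Then link separation need only be checked for the anonymous assignment $\pi_1$ that gives all personal sessions the same identity.*

*Proof.* Take a violating run. Delete its else-steps and the outputs following them, and replace the deleted handles by their public values in recipes and tests. All its links lie in $\pi_1$. By Lemma 6(a) below, the remaining steps and the successful tests still succeed under $\pi_1$. When $E=\emptyset$, a successful marked evaluation does not depend on the assignment, so the same links appear. ∎

### 5.2. One correspondence assertion

For symmetric-key protocols we can avoid the marked semantics altogether. Take a layered theory and $\overline{id}=\emptyset$. Designate some free constructors as *keyed*, with the key as last argument. A *decryption* is a destructor with rule $d(f(x_1,\dots,x_r,y),y)\to x_1$, where $f$ is keyed and the variables are distinct. We require that no other rule has a keyed constructor on its left-hand side.

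A protocol is *keyed* if identity parameters occur only as last arguments of keyed constructors and decryptions. When a session performs an output or a then-step, it *uses* the following messages, where $k\in\bar k$:

- the value of each subterm $f(\bar t,k)$ in the text of that step;
- the value of $t$, for each subterm $d(t,k)$ in that text.

Such a subterm is *exposed* if some fixed public term over the session's inputs and outputs, up to and including that step, computes the used message whenever the step is taken. Examples are a MAC sent as a component of an output, a MAC compared with a component of an input, and the decryption of a component of an input.

Consider the following assertion about sessions $a_0,\dots,a_m$, not necessarily distinct, and messages $z_1,\dots,z_m$ taken modulo $E$:

$$\mathrm{role}(a_0)=\mathrm{role}(a_m)\ \wedge\ \bigwedge_{j=1}^m\big(\mathsf{Use}(a_{j-1},z_j)\wedge\mathsf{Use}(a_j,z_j)\big)\ \Longrightarrow\ a_0=a_m.\tag{Q}$$

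This is an ordinary correspondence assertion on $\mathcal M_\Pi$, with events that record a role, a session name and a message.

**Theorem 2.** *Let $\Pi$ be a keyed protocol with $m$ roles over a layered theory. If all executions of $\mathcal M_\Pi$ satisfy (Q), then $\Pi$ has link separation, so $\Pi$ and $\widehat\Pi$ ensure unlinkability. Conversely, if all the subterms above are exposed and $\widehat\Pi$ ensures unlinkability, then all executions of $\mathcal M_\Pi$ satisfy (Q).*

## 6. Case studies

In this section all modes are $!$.

### 6.1. A ring of authentications

Pairwise authentication is not enough beyond two parties. Take $m\ge3$ roles and identity keys $k_1,\dots,k_m$, with indices modulo $m$. Each action has its own channel, which we omit. Role $i$ is

$$\mathsf{out}(n).\mathsf{in}(x).\mathsf{in}(x').\mathsf{out}(\mathsf{mac}(\langle n,x'\rangle,k_i)).\mathsf{in}(y).\ \mathsf{let}\ z=\mathsf{eq}(y,\mathsf{mac}(\langle x,n\rangle,k_{i-1}))\ \mathsf{in}\ \mathsf{out}(\mathsf{ok}).$$

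An accepted MAC contains the nonces of its sender and its receiver, so agreement between neighbours is injective in both directions.

The protocol is also frame-opaque. The conditionals only control the output of $\mathsf{ok}$, so we may remove them when comparing frames. Then no two sessions use the same message, and the proof of Theorem 2 shows that there are no links. By Lemma 7, every frame is equivalent to the one obtained under the discrete assignment.

Now take sessions $a_1,\dots,a_{m+1}$ of one identity, where $a_j$ has role $j$. Forward messages so that each $a_{j+1}$ accepts the MAC of $a_j$. In any execution with these observable actions, each acceptance forces its sender and receiver to have the same identity. The forwarded nonces force the first sender and the last receiver to be two different sessions of role 1. So $\mathcal S_\Pi$ has no such execution, and $\Pi$ is linkable.

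Here a session shares messages only with adjacent roles, and with at most one session of each. A chain violating (Q) must therefore go round the ring. Hence the length $m$ in (Q) cannot be lowered.

### 6.2. Session tags

Consider a keyed protocol in which all messages used by a session of role $i$ have the same first argument: an $m$-tuple whose $i$-th component is that session's nonce. Such tags were used for secrecy in [3].

Along a chain as in (Q), all the tuples are equal. So $a_0$ and $a_m$ have the same nonce, and $a_0=a_m$. The protocol is therefore unlinkable, whatever its error handling and its use of exclusive-or or exponentiation. This covers the protocol of the introduction, and it repairs the ring if every MAC is taken over all $m$ nonces.

It also covers protocols outside the reach of frame opacity. Let two parties exchange nonces and then each output $\mathsf{mac}(\langle n_1,n_2\rangle,k)$, for a user to compare. After a faithful exchange, the outputs are equal exactly when the identities are. Frame opacity thus fails for every idealisation, yet the protocol has link separation.

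### 6.3. Anonymity without unlinkability

In an example of [11, §7.1.1], a tag sends $\mathsf{enc}(id,k)$ and the reader tests $\mathsf{eq}(\mathsf{dec}(x,k),id)$. Both conditions of [11] fail.

Take $E=\emptyset$, with pairs and symmetric encryption, and $\overline{id}=\{id\}$. The attacker's marked messages are public contexts over ciphertexts $\mathsf{enc}(id^a,k^a)$, which he cannot open. Such a ciphertext can only equal another of the same form, and the reader decrypts nothing else. So $id^a$ is never compared with $id^\star$. Link secrecy holds, and the protocol ensures anonymity.

## 7. Limitations of our approach

**Equations.** Item 3 of Theorem 1 fails with a single commutative constructor $f$. Let $\mathsf{box}$ be a private free constructor that only private destructors open, and let all modes be $!$. Two personal roles $A$ and $B$ answer a challenge $x$ with $\mathsf{box}(\mathrm{role},x,n,k)$. A common role sends four fresh challenges, and checks that they are answered by roles $A,B,A,B$ in that order. It then tests $f(y_1,y_2)=f(y_3,y_4)$ on the four enclosed keys.

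Boxes of different sessions are distinct and opaque, so the assignment affects only these final tests. Each session takes part in at most one of them. For each successful test, pair its first session with its fourth and its second with its third, and leave all other sessions alone. This is a single-session counterpart, so $\widehat\Pi$ is unlinkable by Lemma 2.

However, the test also succeeds when the two $A$-sessions share one identity and the two $B$-sessions share another. No single-session refinement of that assignment passes it. So link separation fails, and so does any argument that only splits identities along a fixed trace.

**Hidden control flow.** Our converses concern $\widehat\Pi$. A protocol that conceals the outcome of a test can be unlinkable although its overt version is not.

**Scope.** We do not treat mutable state, or sessions initialised with several independent identities. Our conclusions are trace equivalences; bisimilarity is strictly stronger for protocols of this kind [12]. The case studies were done by hand, and we have not implemented the conditions.

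## 8. Conclusion

The theorem of [11] extends to any number of parties once injectivity is imposed on whole connected components of sessions. Over layered theories, its hypotheses can be replaced by reachability conditions. Without equations, these characterise unlinkability and anonymity of the overt protocol. Extending link graphs to the mutable state of [5] remains open.

## Appendix A. From counterparts to equivalences

**Lemma 2.**

1. *If every run $(\mathsf{ta},\pi)$ with $\pi$ anonymous has a single-session counterpart $\rho\le\pi$, then $\Pi$ and $\widehat\Pi$ ensure unlinkability. If every run has an anonymous counterpart $\rho\le\pi$, they ensure anonymity. When all modes are $!$, the requirement $\rho\le\pi$ can be dropped.*
2. *If $\widehat\Pi$ ensures unlinkability, every run of $\Pi$ with an anonymous assignment has a single-session counterpart. If $\widehat\Pi$ ensures anonymity, every run of $\Pi$ has an anonymous counterpart.*

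*Proof.* (1) For $\Pi$, apply Lemma 1. The hypothesis gives one trace inclusion, and the other holds because the three classes of assignments are nested.

Now take a run $(\widehat{\mathsf{ta}},\pi)$ of $\widehat\Pi$. For each of its sessions $a$, choose a different spare constant $e_a$ that occurs neither in the trace nor in $\overline{\mathsf{id}_0}$. Form $\mathsf{ta}$ by deleting the announcements and replacing the handles of those of $a$ by $e_a$.

The name $s^a$ occurs in its role only in announcements. Exchanging each $s^a$ with $e_a$ therefore shows two things, for every assignment.

- Scheduling aside, $\widehat{\mathsf{ta}}$ is executable if and only if $\mathsf{ta}$ is.
- A test that avoids the $e_a$ holds after $\widehat{\mathsf{ta}}$ if and only if its translation holds after $\mathsf{ta}$.

In any other test, the $e_a$ can first be exchanged with unused spare constants, without changing its outcome after $\widehat{\mathsf{ta}}$.

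Deleting announcements preserves scheduling, so $(\mathsf{ta},\pi)$ is a run. Its counterpart $\rho\le\pi$ is then a counterpart of $(\widehat{\mathsf{ta}},\pi)$. Refinement is used only to preserve scheduling.

(2) Given $(\mathsf{ta},\pi)$, insert each announcement immediately after the step that enables it. This gives a run of $\widehat\Pi$. By Lemma 1, it is matched by a run $(\mathsf{ta}',\rho)$ with the same observable actions, an equivalent frame, and $\rho$ of the required kind.

In either run, two announcements are equal exactly when they come from the same session, and their channels give the role and program point. After renaming the sessions of $\mathsf{ta}'$, corresponding announcements thus come from the same session. Each session then follows the same branches in both runs.

Call the original inputs and outputs *communications*, and list the announcements that directly follow a communication in their role. Each listed announcement needs its own earlier communication by the announcing session. Only the first $j$ communications precede the $j$-th listed announcement. By induction on $j$, the $j$-th communication belongs to the session making that announcement. So corresponding communications also come from the same session.

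In $\mathsf{ta}'$, drop the conditional steps that are never announced, and move the others to just before their announcements. These steps are local, so no message changes. Deleting the announcements now yields $\mathsf{ta}$. Scheduling is respected, since a session that ended before another began in $\mathsf{ta}'$ had made all its announcements by then. Hence $\rho$ is a counterpart. ∎

## Appendix B. Control is determined by scenarios

**Lemma 3.** *Let $(\mathsf{ta},\pi)$ and $(\mathsf{ta},\pi')$ be runs with equivalent frames. Suppose $(h,\sigma)$ justifies the last step of $(\mathsf{ta}.\mathsf{then}[a],\pi)$ and $\sigma\subseteq\pi'$. Then the pending conditional of $a$ succeeds after $(\mathsf{ta},\pi')$.*

*Proof.* Let $\phi'$ be the frame of $(\mathsf{ta},\pi')$. Condition (J1) concerns only the trace, and (J2) transfers to $\phi'$ by static equivalence. Execute $h$ under $\pi'$, giving each external handle the value of its recipe on $\phi'$. Definition 7 guarantees that this is possible.

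We claim, by induction along $h$, that each session is in the state it had in $(\mathsf{ta},\pi')$ after the same number of its own steps, and that each output handle has its value in $\phi'$. Outputs and conditionals depend only on the local state. An input receives the same message by the induction hypothesis and (J2).

The last conditional of $h$ is therefore the pending conditional of $a$, with the same terms modulo $E$. It succeeds. ∎

**Lemma 4.** *If $\Pi$ is frame-opaque and globally well-authenticating, every run $(\mathsf{ta},\pi)$ has a single-session counterpart $\rho\le\pi$.*

*Proof.* Choose scenarios as in Definition 8, and let $\rho$ be the partition into components of the union of their graphs. Then $\rho\le\pi$. It is single-session because the union is separated and avoids $\star$.

We show by induction that $(\mathsf{ta}_0,\rho)$ is a run for each prefix $\mathsf{ta}_0$. Frame opacity then makes its frame equivalent to that of $(\mathsf{ta}_0,\pi)$. Scheduling is inherited from $\pi$. Consider the next step.

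- An output is always possible.
- An input recipe computes, by static equivalence.
- A safe conditional has the same outcome in both runs. Replacing earlier inputs by their recipes, and earlier outputs by their handles, turns its terms into recipes, so static equivalence applies.
- If an unsafe conditional succeeds under $\pi$, the graph of its chosen scenario lies in $\rho$. It succeeds under $\rho$ by Lemma 3.
- Suppose an unsafe conditional of $a$ fails under $\pi$ but succeeds under $\rho$. Then $(\mathsf{ta}_0.\mathsf{then}[a],\rho)$ is a run, so some scenario with $\sigma\subseteq\rho\le\pi$ justifies its last step. Lemma 3 makes the conditional succeed under $\pi$, a contradiction. ∎

## Appendix C. Counterparts are determined by links

The theory is layered throughout this appendix. The first lemma is a standard fact about adding free symbols to an equational theory.

**Lemma 5.**

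- *(a) Two atoms are $E$-equal if and only if they are the same name, or have the same head and $E$-equal arguments.*
- *(b) If $u=_Ev$, then $u^\circ=_Ev^\circ$. Here $(\cdot)^\circ$ replaces maximal atoms by variables, using the same variable exactly for $E$-equal atoms.*

*Proof.* Let $F$ be the free algebra of $E$, over the non-free constructors, on a countably infinite set $X$. The generators are distinct in $F$, since $E$ does not identify all terms. Fix an injection into $X$ from the set of all names and all tuples $(f,e_1,\dots,e_n)$ with $f$ free and $e_i\in F$. Interpreting names and free constructors by this injection gives a model of $E$ in which atoms denote generators. So $E$-equal messages have the same value.

We prove the converse by induction on depth. Let $u$ and $v$ have the same value. Two of their maximal atoms with the same value are the same name, or have the same head and arguments of equal values. By induction they are $E$-equal. Thus these atoms denote the same generator exactly when they are $E$-equal. Freeness of $F$ gives $u^\circ=_Ev^\circ$, and substituting back gives $u=_Ev$. Both claims follow. ∎

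An assignment sends atoms to atoms, and preserves the decomposition of a message into maximal atoms. By Lemma 5(a), the two cases defining $\lambda$ are exhaustive. The recursion terminates because depth decreases.

**Lemma 6.** *Suppose $t\pi$ computes. Then the marked evaluation of $t$ is defined. Its value $u$ and links $L$ satisfy the following, for every assignment $\rho$.*

- *(a) $L\subseteq\pi$, and if $L\subseteq\rho$ then $t\rho\Downarrow u\rho$.*
- *(b) If $E=\emptyset$ and $t\rho$ computes, then $L\subseteq\rho$.*

*Moreover, for every term $t$:*

- *(c) If $\rho\le\pi$ and $t\rho$ computes, then $t\pi$ computes.*

*Proof.* Suppose $v\pi=_Ev'\pi$. By construction $\lambda(v,v')\subseteq\pi$. We first show that
$$\lambda(v,v')\subseteq\rho\ \Longrightarrow\ v\rho=_Ev'\rho.\tag{1}$$
By induction on depth, maximal atoms of $v$ and $v'$ that are equal under $\pi$ are equal under $\rho$. Lemma 5(b) gives $(v\pi)^\circ=_E(v'\pi)^\circ$. Replacing the variable that stands for $s\pi$ by $s\rho$ yields $v\rho=_Ev'\rho$.

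(a) We use induction on $t$. Only destructors need an argument. Let the rule be $g(\bar p)\to r$, and let the arguments have marked values $u_i$. By induction, $u_i\pi=_Ep_i\theta$ for some $\theta$.

The walk maintains $v\pi=_Eq\theta$ whenever a subpattern $q$ meets a message $v$. Indeed, if $q=f(\bar q)$, then $q\theta$ is an atom, so $(v\pi)^\circ$ is $E$-equal to the variable standing for it. That variable must occur in $(v\pi)^\circ$, since otherwise $E$ would identify all terms. So the required maximal atom $s$ exists. By Lemma 5(a), and because $f$ is not spare, $s$ has head $f$ and its arguments satisfy the invariant.

In particular, messages recorded for the same variable are equal under $\pi$, and the evaluation is defined. If $L\subseteq\rho$, then by (1) every equality used in the walk holds under $\rho$. Hence $u_i\rho=_Ep_i\theta'\rho$, where $\theta'$ maps each variable to its first recorded message. The destructor returns $r\theta'\rho=u\rho$.

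(b) We again use induction on $t$. The arguments compute under $\rho$, so their links lie in $\rho$, and by (a) their values are $u_i\rho$. With no equations the walk is syntactic, and the sets $\lambda(v,s)$ it collects are empty. As the rule applies under $\rho$, messages $v,v'$ recorded for one variable satisfy $v\rho=v'\rho$. Comparing positions gives $\lambda(v,v')\subseteq\rho$.

(c) Equality and matching modulo $E$ are preserved when names are replaced by messages. Each destructor has one rule, so $t\rho\Downarrow v$ implies $t\rho\pi\Downarrow v\pi$. Finally, $t\rho\pi=t\pi$. ∎

**Lemma 7.** *Let $(\mathsf{ta},\pi)$ be a run with link graph $G$. Then $G\subseteq\pi$, and:*

1. *every $\rho$ with $G\subseteq\rho\le\pi$ is a counterpart;*
2. *if $E=\emptyset$, every counterpart $\rho$ satisfies $G\subseteq\rho$.*

*Proof.* Consider the invariant that the processes and frame under $\rho$ are, modulo $E$, the $\rho$-instances of those in the marked replay. For $\rho=\pi$ it follows by induction from Lemma 6(a). This also shows that the replay is defined and that $G\subseteq\pi$.

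(1) Outputs preserve the invariant. Inputs and then-steps are possible and preserve it by Lemma 6(a). At an else-step some term fails under $\pi$, and it fails under $\rho$ by Lemma 6(c). Scheduling is inherited. So $(\mathsf{ta},\rho)$ is a run with frame $\Phi\rho$.

A test that holds in $\Phi\pi$ has its links in $G$, so it holds in $\Phi\rho$ by Lemma 6(a). The converse is Lemma 6(c).

(2) Proceed along $\mathsf{ta}$. Each input and then-step succeeds under $\rho$. Lemma 6(b) puts its links in $\rho$, and Lemma 6(a) then maintains the invariant. Outputs and else-steps maintain it trivially. Finally, each test that holds in $\Phi\pi$ holds in $\Phi\rho$, so Lemma 6(b) puts its links in $\rho$ too. ∎

## Appendix D. Final proofs

**Proof of Theorem 1.** Item 1 follows from Lemmas 4 and 2(1).

For item 2, take a run $(\mathsf{ta},\pi)$, and let $\rho$ be the partition into components of its link graph. By Lemma 7, $\rho\le\pi$ and $\rho$ is a counterpart. Link secrecy makes $\rho$ anonymous. If $\pi$ is anonymous, link separation makes $\rho$ single-session. Lemma 2(1) concludes.

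For item 3, only necessity remains. Lemma 2(2) supplies a single-session (respectively, anonymous) counterpart. By Lemma 7(2) it contains the link graph. So that graph is separated (respectively, has $\star$ isolated). ∎

**Proof of Proposition 2.** Extend runs as follows. A successful lookup with vertex $v$ is a then-step on $\bar t\{\bar y\mapsto\bar k^v\}$. A failed lookup requires $\bar t\{\bar y\mapsto\bar k^{v'}\}\pi$ to fail for every vertex $v'$ seen so far. These are the personal sessions that have acted, counting the current step, and the earlier successful lookups.

Lemma 1 remains valid. In an execution, all those identities are registered. Conversely, each identity can be registered just before the first step that involves it.

A failed lookup is thus a finite list of failed evaluations, indexed by vertices that do not depend on the assignment. So the proofs of Lemmas 7(1) and 2(1) apply unchanged, which gives item 2.

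For item 3, the proof of Lemma 2(2) gives a run under $\rho$ with the same communications by the same sessions, the same announced branches, and an equivalent frame. A failed lookup may occur earlier in it than in $\mathsf{ta}$, and we do not move it. The proof of Lemma 7(2) uses only the values of communications, the success of then-steps, and the final frame. None of these depends on where the silent steps occur, so again $G\subseteq\rho$. ∎

**Proof of Theorem 2.** Fix a run with an anonymous assignment $\pi$. Call a marked message *guarded* if each occurrence of a name $k^a$ in it is the key of a subterm $s=f(\bar s,k^a)$ such that $a$ uses $s\pi$.

By induction, all values computed in the replay and in successful tests are guarded, apart from the key arguments written in the roles. Indeed, a session uses each keyed term that it builds with its own key. A decryption returns the first argument of a keyed term, which is not its key. No other destructor looks inside a keyed term.

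Keyed constructors are free, so no $k^a$ is a maximal atom of a guarded message. A link $ab$ can therefore only come from a call $\lambda(k^a,k^b)$. Such a call arises in two ways.

- Two keyed subterms with keys $k^a$ and $k^b$ are equal under $\pi$.
- In a then-step, one of the two sessions decrypts, with its own key, a subterm keyed by the other.

In both cases $a$ and $b$ use the same message.

Suppose the link graph is not separated. Take a shortest path $a_0,\dots,a_l$ between two distinct sessions of the same role. By minimality, $a_0,\dots,a_{l-1}$ have distinct roles, so $l\le m$. Consecutive sessions use a common message. Repeating the last session and the last message pads the path to a violation of (Q). Thus (Q) implies link separation, and Theorem 1(2) applies.

For the converse, let $\rho$ be the single-session counterpart given by Lemma 2(2). Suppose $a$ and $b$ use the same message under $\pi$. By exposure, there are two recipes that compute the messages of these two uses in any run with this trace. The recipes are equal under $\pi$, hence under $\rho$.

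Under $\rho$ their values have the forms $f(\bar u,k^a\rho)$ and $f'(\bar v,k'^{\,b}\rho)$. Lemma 5(a) gives $k^a\rho=k'^{\,b}\rho$, so $a$ and $b$ lie in the same block of $\rho$. All sessions of a chain as in (Q) therefore lie in one block. As $\rho$ is single-session, $a_0=a_m$. ∎
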